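# Cauchy Limits and Divergence in Orthogonal Series Identification of Wiener Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system with white Gaussian input and white Gaussian inner noise is considered. Greblicki estimated the inverse of its nonlinearity by a ratio of orthogonal series, proposed an impulse response algorithm based on that ratio, and left its behavior open. The algorithm is analyzed here for a class of monotone characteristics that behave like $|v|^r\,\mathrm{sign}(v)$ at the origin and are regular elsewhere, with outputs taken from a compact interval. The results cover the trigonometric, Legendre, and Hermite series and every truncation sequence admitted in the original work. For $1<r<r_0=3.2420\ldots$, the reciprocal of the Littlewood–Salem–Izumi constant, the response is recovered up to scale at the rate $n^{-1/2}$. For $r>r_0$, outside a discrete set of resonant exponents, the error has a Cauchy limit and exact order $L^{-2/r}$, where $L=o(n^{1/3})$ is the highest frequency used. The resonant exponents yield characteristics of any finite smoothness that satisfy all the original assumptions, and for which the nonlinearity estimate converges at every point of the output range while the impulse response estimate diverges. For the trigonometric series, Fejér weights restore the rate $n^{-1/2}$ throughout the class.**

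## I. Introduction

In a Wiener system, a linear filter feeds a memoryless nonlinearity, and the signal between them is not measured. When the input and the inner noise are Gaussian and the nonlinearity is monotone, its inverse is proportional to a regression of the input on the output. Greblicki estimated this regression with kernels [5] and then with the trigonometric, Legendre, and Hermite series [6]. The estimate in [6] is a ratio of two truncated series, and the theorems there concern its pointwise convergence. The last section of [6] proposes a second step: pass the outputs through the estimate and correlate the result with the input to obtain the impulse response. Whether this algorithm converges was left open.

The linear part can be identified in other ways, see Brillinger [4], Greblicki [7], Pawlak *et al.* [14], and the monograph of Greblicki and Pawlak [8]. We know of no analysis of the algorithm in [6]. Its difficulty is that the denominator of the ratio can change sign. In related semiparametric problems, Robinson [15] and Härdle and Stoker [9] avoid this difficulty by discarding observations at which the denominator is small. Their results do not say what happens when those observations are kept.

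We answer this question for a class of characteristics with one critical point of order $r$, that is, a soft dead zone. The characteristic simulated in [6] belongs to the class and has $r=2$. There is a threshold $r_0=3.2420\ldots$, common to all three series.

- Below $r_0$, the algorithm is root-$n$ consistent up to scale, and the nonlinearity estimate converges in $L_2$.
- Above $r_0$, apart from a discrete set of exponents, the error has a Cauchy limit and vanishes more slowly than $n^{-0.21}$. The integrated error of the nonlinearity estimate is infinite with probability tending to one.
- At the exceptional exponents, the algorithm can diverge. A single characteristic satisfying the assumptions of [6] makes it diverge for all three series and all truncation sequences admitted there.

Thus the open question has a negative answer in general, and the pointwise theorems of [6] cannot be strengthened to integrated ones under the same assumptions. Our lower bounds concern this algorithm and are not minimax bounds.

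Two ingredients are classical. The number $1/r_0$ governs lower bounds for partial sums of $\sum \nu^{-\alpha}\cos \nu x$, see Zygmund [17, p. 192] and Arias de Reyna and van de Lune [3]. Sums of reciprocal distances to random points have Cauchy limits in great generality, see Aizenman and Warzel [1]. Heavy tails caused by small denominators are also familiar in inverse probability weighting, see Ma and Wang [13] and Hill and Chaudhuri [10]. In our problem, the poles are created by truncation, and their positions depend on the same observations at which the estimate is evaluated. We deal with this dependence by rounding the hidden signal to a random grid.

## II. The Identification Problem

The system is
$$Y_j=m(V_j),\qquad V_j=W_j+Z_j,\qquad W_j=\sum_{i\ge1}\lambda_iU_{j-i}. \tag{2.1}$$
Here $\{U_j\}$ and $\{Z_j\}$ are independent white zero-mean Gaussian sequences with positive variances $\sigma_U^2$ and $\sigma_Z^2$. The $\lambda_i$ decay geometrically, and $\lambda_1\ne0$. Only $U_j$ and $Y_j$ are observed. We write $f_V$ and $f_Z$ for the densities of $V_j$ and $Z_j$, and $\sigma_V^2$ for the variance of $V_j$. Put $\omega=\sigma_U^2/\sigma_V^2$ and $\lambda=\omega\lambda_1$.

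Fix $d\ge2$, and let $\Lambda=(\lambda_1,\dots,\lambda_d)^T$ and $\xi_j=(U_{j-1},\dots,U_{j-d})^T$. Gaussian regression gives
$$\xi_j=\omega\Lambda V_j+\varepsilon_j, \tag{2.2}$$
where $\varepsilon_j$ is independent of $V_j$ and is normal with zero mean and covariance $\Sigma=\sigma_U^2(I-\omega\Lambda\Lambda^T)$. Since $\sigma_Z>0$, the matrix $\Sigma$ is positive definite.

The characteristic has the form
$$m(v)=\mathrm{sign}(v)|\tau(v)|^r,\qquad r>1, \tag{2.3}$$
where $\tau$ is infinitely differentiable, $\tau(0)=0$, $\tau'>0$, and the density $w$ of $\tau(V_j)$ is bounded. We put $\beta=1/r$ and $M=m(\mathbb R)$. We fix a compact interval $J$ with $0$ in its interior and assume that
$$\begin{gathered}\text{either } J\subset M,\quad\text{or } M \text{ is the interior of } J \text{ and } w\\ \text{extends to a smooth positive function on the closure of }\tau(\mathbb R).\end{gathered}\tag{2.4}$$

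Let $\mu=\lambda m^{-1}$, so that $E\{U_{j-1}\mid Y_j\}=\mu(Y_j)$. Let $f$ be the density of $Y_j$, and let $g=\mu f$. Both vanish outside $M$. On $M$, with $u=\mathrm{sign}(y)|y|^\beta$,
$$f(y)=\beta|y|^{\beta-1}w(u),\qquad g(y)=\beta|y|^{\beta-1}\lambda\tau^{-1}(u)w(u). \tag{2.5}$$

Below, $c$ and $C$ denote positive constants independent of $n$, and $I_S$ is the indicator of a set $S$. "With high probability" means with probability tending to one.

## III. The Algorithm

Let $\varphi(y)$ be the vector of real orthonormal functions of degree at most $N=N(n)$, set to zero outside their domain $D$. We assume $J\subset D$. Each series has a frequency $L$ and a coordinate $z$:

| Series | $D$ | $L$ | $z(y)$ |
|---|---|---|---|
| trigonometric | $(-\pi,\pi)$ | $N+1/2$ | $y$ |
| Legendre | $(-1,1)$ | $N+1/2$ | $\arcsin y$ |
| Hermite | $\mathbb R$ | $\sqrt{2N}$ | $y$ |

The estimate of $\mu$ in [6] is $\mu_n=g_n/f_n$, taken as zero where $f_n=0$, with
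$$g_n(y)=\frac1n\sum_{j=1}^nU_{j-1}\varphi(Y_j)^T\varphi(y),\qquad f_n(y)=\frac1n\sum_{j=1}^n\varphi(Y_j)^T\varphi(y).$$
The impulse response estimate $\hat\Lambda_n$ has components
$$\hat\lambda_{in}=\frac1n\sum_{j=1}^n\mu_n(Y_{j+i})I_J(Y_{j+i})U_j,\qquad i=1,\dots,d. \tag{3.1}$$
In the second case of (2.4), the indicator equals one and (3.1) is exactly the algorithm of [6, Sec. IX]. In the first case, it selects outputs in the interval on which $\mu$ is estimated. The target is $\chi\Lambda$, where $\chi=\lambda\omega E\{V_1^2I_J(Y_1)\}\neq0$.

We require
$$L\to\infty,\qquad L^3/n\to0. \tag{3.2}$$
Each truncation condition in Theorems 1–3 of [6] implies (3.2). The limit in condition (4.1) there is to be read as zero, as its proof requires.

Near the origin, the estimates are described by the following functions, defined for $0<\alpha<1$:
$$\begin{aligned}A_\alpha(t)&=\frac2\pi\Gamma(\alpha)\cos\frac{\pi\alpha}2\int_0^1s^{-\alpha}\cos st\,ds,\\ B_\alpha(t)&=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2\int_0^1s^{-\alpha}\sin st\,ds.\end{aligned}$$
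Both are smooth and $O((1+|t|)^{\alpha-1})$, and $A_\alpha(t)\sim|t|^{\alpha-1}$ as $|t|\to\infty$. Since $s^{-\alpha}$ decreases, $B_\alpha(t)\ne0$ for $t\ne0$. Put $t_q=(2q+3/2)\pi$ for $q=0,1,\dots$

*Lemma 1:* For each $q$, the equation $A_\alpha(t_q)=0$ has exactly one root $\alpha=\beta_q$ in $(0,1)$, and $A_\alpha(t_q)$ has the sign of $\alpha-\beta_q$. The $\beta_q$ decrease strictly to zero. For $\alpha>\beta_0$, the function $A_\alpha$ is positive on $\mathbb R$. For $\alpha\le\beta_0$, its real zeros form a finite nonempty set not containing $0$. They are simple, except that for $\alpha=\beta_q$ the points $\pm t_q$ are double zeros with $A_\alpha''(\pm t_q)>0$.

*Proof:* The function $A_\alpha$ is even and $A_\alpha(0)>0$. For $t>0$, it is a positive multiple of $t^{\alpha-1}\Theta_\alpha(t)$, where $\Theta_\alpha(t)=\int_0^ts^{-\alpha}\cos s\,ds$. The local minima of $\Theta_\alpha$ are the points $t_q$, and $\Theta_\alpha''(t_q)=t_q^{-\alpha}>0$. The values at the minima increase strictly, and those at the maxima decrease, to $\Gamma(1-\alpha)\sin(\pi\alpha/2)>0$. Hence there are finitely many zeros, and a multiple positive zero must be some $t_q$.

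Rotating the contour in the integral from $t_q$ to infinity gives
$$\Theta_\alpha(t_q)=\Gamma(1-\alpha)\sin\frac{\pi\alpha}2-\int_0^\infty\frac{\cos(\alpha\arctan(u/t_q))}{(t_q^2+u^2)^{\alpha/2}}e^{-u}du.$$
The first term increases with $\alpha$ and the integral decreases. Thus $\Theta_\alpha(t_q)$ increases strictly from $-1$ to $\infty$ as $\alpha$ runs over $(0,1)$. The remaining assertions follow from the monotonicity in $q$ and the positivity of the limit. ■

We call the numbers $r_q=1/\beta_q$ *resonant*. The number $\beta_0=0.3084437\ldots$ is the Littlewood–Salem–Izumi constant [3], so $r_0=3.2420\ldots$

Throughout, $t=Lz(y)$ and $t(v)=Lz(m(v))$. For each real zero $\zeta$ of $A_\beta$, let $v_\zeta$ solve $t(v_\zeta)=\zeta$, and define the *window*
$$\Omega_\zeta=[v_\zeta-\ell,\ v_\zeta+\ell],\qquad \ell=L^{-\beta}/\log L.$$
By (2.3), uniformly for $|v-v_\zeta|\le2\ell$,
$$t'(v)\sim r\tau'(0)|\zeta|^{1-\beta}L^\beta,\qquad t''(v)=O(L^{2\beta}). \tag{3.3}$$
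Thus $t(\Omega_\zeta)$ extends a distance of order $1/\log L$ on each side of $\zeta$. Put $J_n=J\setminus\bigcup_\zeta m(\Omega_\zeta)$.

The probabilistic lemmas are in Appendix A, and those on orthogonal expansions are in Appendix B. All of them assume (2.3), (2.4), and (3.2).

## IV. The Algorithm Below the Threshold

*Theorem 1:* Let (2.3), (2.4), and (3.2) hold, with $r<r_0$. For each of the three series,
$$\hat\Lambda_n=\chi_n\Lambda+n^{-1/2}\eta_n,$$
where the scalars $\chi_n$ converge to $\chi$ in probability and $\eta_n$ has a zero-mean normal limit law. Moreover, $\int_J(\mu_n-\mu)^2dy\to0$ in probability.

The scale of $\Lambda$ is not identifiable, and $\chi_n$ cancels from the identifiable ratios. Indeed, whenever $\hat\Lambda_n=\chi_n\Lambda+\gamma_n\eta_n$,
$$\frac{\hat\lambda_{in}}{\hat\lambda_{1n}}-\frac{\lambda_i}{\lambda_1}=\gamma_n\,\frac{\eta_{in}-(\lambda_i/\lambda_1)\eta_{1n}}{\hat\lambda_{1n}}. \tag{4.1}$$
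The proof shows that these ratios have the same limit law as they would if $\mu$ were known.

*Proof of Theorem 1:* By Lemma 1, there are no windows and $J_n=J$. Lemma A2 gives the second assertion and the representation
$$\eta_n=\lambda n^{-1/2}\sum_{j=1}^nV_jI_J(Y_j)\varepsilon_j+o_P(1).$$
The summands are centered square integrable functions of a stationary Gaussian vector sequence with absolutely summable covariances. Such sums are asymptotically normal, Arcones [2, Theorem 4]. ■

## V. The Algorithm At and Above the Threshold

Let $\mathcal C(S)$ denote the $d$-dimensional Cauchy law with characteristic function
$$\theta\mapsto\exp\{-S(\theta^T\Sigma\theta)^{1/2}/\sigma_V\}.$$
For a real zero $\zeta$ of $A_\beta$ and a number $\kappa>0$, put
$$R(\zeta,\kappa)=\frac{|\lambda|\,|\zeta|^{\beta-1}|B_{2\beta}(\zeta)|}{r\,\tau'(0)^2\kappa}>0.$$

*Theorem 2:* Let (2.3), (2.4), and (3.2) hold, with $r>r_0$ not resonant. For each of the three series,
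$$\hat\Lambda_n=\chi_n\Lambda+L^{-2/r}\eta_n,$$
where $\chi_n\to\chi$ in probability and $\eta_n$ converges in law to $\mathcal C(S)$, with
$$S=\sum_{\zeta:\,A_\beta(\zeta)=0}R(\zeta,|A_\beta'(\zeta)|).$$
Moreover,
$$P\Big\{\int_J|\mu_n-\mu|\,dy=\infty\Big\}\to1. \tag{5.1}$$

*Theorem 3:* Let (2.3), (2.4), and (3.2) hold, with $r=r_q$. Suppose that, as $u\to0$,
$$w(u)=w(0)(1-au^{2k})+O(|u|^{2k+1}), \tag{5.2}$$
where $a>0$ and $k\ge1$ is an integer with $2k+1<r$. For each of the three series, (5.1) holds and
$$\hat\Lambda_n=\chi_n\Lambda+L^{(k-2)/r}\eta_n,$$
where $\chi_n\to\chi$ in probability and $\eta_n$ converges in law to $\mathcal C(4R(t_q,\kappa_*))$, with
$$\kappa_*=\big[2aA_\beta''(t_q)A_{(2k+1)\beta}(t_q)\big]^{1/2}.$$

Lemma 1 guarantees $\kappa_*>0$. By (4.1), the ratios in Theorem 2 have error of exact order $L^{-2/r}$. For every sequence satisfying (3.2), this is of larger order than $n^{-2/(3r)}$, and $2/(3r)<0.21$. In Theorem 3, the algorithm is consistent for $k=1$, has a nondegenerate random limit for $k=2$, and diverges for $k\ge3$.

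*Proof of Theorems 2 and 3:* In the case of Theorem 2, put $k=0$. Let $\gamma_n=L^{(k-2)\beta}$, and note that $\beta<1/3$. For a simple zero, put $s_\zeta=1$ and $\kappa_\zeta=|A_\beta'(\zeta)|$. For a double zero, put $s_\zeta=L^{-k\beta}$ and $\kappa_\zeta=\kappa_*$.

*Step 1: Rescaling.* Define
$$F_n(t)=\frac{L^{\beta-1}f_n(y)}{\beta w(0)},\qquad G_n(t)=\frac{\tau'(0)L^{2\beta-1}g_n(y)}{\lambda\beta w(0)},$$
so that
$$\mu_n(y)=\frac{\lambda L^{-\beta}}{\tau'(0)}\,\frac{G_n(t)}{F_n(t)}.$$
By Lemma B3(i) and (A.1), uniformly on each bounded interval of $t$,
$$F_n-A_\beta=O_P(L^{-\beta}),\qquad G_n-B_{2\beta}=O_P(L^{-\beta}). \tag{5.3}$$
In the case of Theorem 3, we have $L^{\beta-1}=o(L^{-2k\beta})$, and the same results give
$$F_n=A_\beta-aL^{-2k\beta}A_{(2k+1)\beta}+o_P(L^{-2k\beta}). \tag{5.4}$$

By Lemma B1, the coefficient vectors of $f_n$ and $g_n$ have norm $O_P(L^{1/2})$, and each derivative of $\varphi$ with respect to $t$ has norm $O(L^{1/2})$. Hence each derivative of $F_n$ and $G_n$ is $O_P(L)$. On a bounded interval, the Landau–Kolmogorov inequality reads
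$$\|\psi^{(i)}\|_\infty\le C\big(\|\psi\|_\infty+\|\psi\|_\infty^{1-i/p}\|\psi^{(p)}\|_\infty^{i/p}\big),\qquad i<p.$$
Taking $p$ large shows that the first three derivatives of both differences in (5.3) tend to zero, uniformly and in probability.

*Step 2: The poles.* The statements in this step hold with high probability on $t(\Omega_\zeta)$.

If $\zeta$ is simple, $F_n$ has exactly one zero $\hat t=\zeta+O_P(L^{-\beta})$. We write $F_n(t)=(t-\hat t)H_n(t)$. The divided difference $H_n$ tends uniformly to $A_\beta'(\zeta)$.

If $\zeta$ is double, $F_n$ is strictly convex. By (5.4), locally uniformly in $x$,
$$s_\zeta^{-2}F_n(\zeta+s_\zeta x)\to\tfrac12A_\beta''(\zeta)x^2-aA_{(2k+1)\beta}(\zeta)$$
in probability. Thus $F_n$ has exactly two zeros,
$$\hat t_\pm=\zeta\pm s_\zeta\big(\kappa_*/A_\beta''(\zeta)+o_P(1)\big).$$
We write $F_n(t)=(t-\hat t_-)(t-\hat t_+)H_n(t)$. The second divided difference $H_n$ tends uniformly to $A_\beta''(\zeta)/2$.

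In both cases, $F_n$ changes sign at each zero, $|F_n'(\hat t)|/s_\zeta\to\kappa_\zeta$, and
$$|F_n(t)|\ge c\,s_\zeta\min_{\hat t}|t-\hat t|. \tag{5.5}$$
By Step 1, $G_n/H_n$ has a bounded derivative. Partial fractions therefore give
$$\frac{G_n(t)}{F_n(t)}=\sum_{\hat t}\frac{G_n(\hat t)}{F_n'(\hat t)(t-\hat t)}+O_P(1/s_\zeta).$$

Define $\hat v$ by $t(\hat v)=\hat t$. By (3.3),
$$\frac1{t(v)-\hat t}=\frac1{t'(\hat v)(v-\hat v)}+O(1).$$
Consequently, uniformly on $\Omega_\zeta$,
$$\mu_n(m(v))=\sum_{\hat v}\frac{\hat R}{v-\hat v}+O_P(L^{-\beta}/s_\zeta). \tag{5.6}$$
For each pole, $s_\zeta L^{2\beta}\hat R$ converges in probability to a constant of modulus $R(\zeta,\kappa_\zeta)$. These constants are nonzero, which proves (5.1).

*Step 3: The hypotheses of Lemma A3.* We have $\hat v-v_\zeta=O_P(L^{-2\beta})=o_P(\ell)$. With high probability, distinct poles are at least $cL^{-(k+1)\beta}\ge c/L$ apart. This gives hypotheses (a) and (b).

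For (c), take the $\sigma$-field $\mathcal G_n$ and the cell length $h=n^{-9/10}$ defined before that lemma. Put $\tilde F_n=E\{F_n\mid\mathcal G_n\}$. By (3.3) and Lemma B1, the vector $\varphi(m(v))$ varies by $O(L^{1/2+\beta}h)$ over a cell that meets a window. The $V_j$ are conditionally independent, so
$$E\Big|\frac1n\sum_{j=1}^n\big(\varphi(Y_j)-E\{\varphi(Y_j)\mid\mathcal G_n\}\big)\Big|^2=O(L^{1+2\beta}h^2/n).$$
Hence $F_n-\tilde F_n=O_P(L^{2\beta}hn^{-1/2})$ uniformly on the windows.

By (5.5) and the sign changes, $\tilde F_n(t(v))$ has a zero close to each $\hat v$, and each of its zeros in a window is close to some $\hat v$. In both statements the distance is
$$O_P\big(L^{(k+1)\beta}hn^{-1/2}\big)=O_P(Lhn^{-1/2})=O_P(n^{-16/15}).$$
For a simple zero, let $\tilde v$ be the smallest zero of $\tilde F_n(t(v))$ in the window. For a double zero, take the smallest and the largest. These points are $\mathcal G_n$-measurable and satisfy (c).

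*Step 4: Summation.* Since $\gamma_n\ge1/L$, we have $n^{-1/2}=o(\gamma_n)$. Lemmas A1 and A2 give
$$\hat\Lambda_n=\chi_n\Lambda+\sum_\zeta\frac1n\sum_{j\le n:\,V_j\in\Omega_\zeta}\mu_n(Y_j)\xi_j+o_P(\gamma_n).$$
Insert (5.6). Since $E|\xi_1|I_{\Omega_\zeta}(V_1)=O(\ell)$, the remainder contributes $O_P(\ell L^{-\beta}/s_\zeta)=o_P(\gamma_n)$.

By Lemma A3, the sums multiplying the residues $\hat R$ converge jointly to independent $\mathcal C(1)$ vectors. In Theorem 2, all residues have order $\gamma_n$. In Theorem 3, the four residues arising from $\pm t_q$ have order $\gamma_n$, and the others are $o_P(\gamma_n)$. The scale parameters of independent Cauchy vectors add, and both theorems follow. ■

## VI. Examples

First take $m(v)=\mathrm{sign}(v)|v|^r$. Then $w=f_V$, and (5.2) holds with $k=1$. Since every $r_q$ exceeds $3$, Theorems 1–3 cover all $r>1$. The error in (4.1) behaves as follows.

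| Exponent | Order | Limit law |
|---|---|---|
| $1<r<r_0$ | $n^{-1/2}$ | normal |
| $r=r_0,r_1,\dots$ | $L^{-1/r}$ | Cauchy |
| all other $r>r_0$ | $L^{-2/r}$ | Cauchy |

In particular, the rate is $n^{-1/2}$ for $m(v)=v^3$, while for $m(v)=v^5$ it is slower than $n^{-2/15}$.

The next example settles the question raised in [6]. It uses that algorithm without any selection of outputs.

*Corollary 1:* Fix the linear subsystem and the variances in (2.1), an integer $p\ge1$, and a number $0<\rho<1/2$. There is a strictly increasing $m$, with $p$ bounded continuous derivatives and with values in $[-1/2,1/2]$, such that for each of the three series and every sequence satisfying (3.2):

1. $\mu_n(y)\to\lambda m^{-1}(y)$ in probability at every $y\in M$;
2. $L^{-\rho}\big|n^{-1}\sum_{j=1}^n\mu_n(Y_{j+i})U_j\big|\to\infty$ in probability for every $i\ge1$;
3. $\hat\lambda_{in}/\hat\lambda_{1n}$ has a nondegenerate limit law for every $i\ge2$.

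Thus even normalizing the estimate does not make it consistent.

*Proof:* Take a resonant $r$, and let $k$ be the largest integer with $2k+1<r$. Since $r_q\to\infty$, we can choose $r>p$ with $(k-2)/r>\rho$. Let $w$ be the probability density proportional to $1-u^{2k}$ on $(-1/2,1/2)$. Define $\tau$ by
$$\int_0^{\tau(v)}w(u)\,du=\int_0^vf_V(x)\,dx,$$
and define $m$ by (2.3). Since $\tau'=f_V/w(\tau)$, all derivatives of $\tau$ are bounded, and $m$ has the stated smoothness. The second case of (2.4) holds with $J=[-2^{-r},2^{-r}]$.

Theorem 3 shows that $L^{-(k-2)/r}\hat\Lambda_n$ converges to a law with a density on $\mathbb R^d$. As $d$ is arbitrary, this proves assertions 2 and 3.

At $y\in M\setminus\{0\}$, the functions $f$ and $g$ are smooth and $f(y)>0$. Assertion 1 follows there from Lemma B2 and (A.1). At the origin, (5.3) and $A_\beta(0)>0$ give $\mu_n(0)=O_P(L^{-\beta})$. ■

## VII. The Modified Algorithm

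Fejér weights are a classical way of making a trigonometric density estimate nonnegative, see Kronmal and Tarter [12]. They remove the threshold without increasing the number of stored coefficients.

*Theorem 4:* Let (2.3), (2.4), and (3.2) hold. In the trigonometric versions of $f_n$ and $g_n$, multiply the terms of frequency $\nu$ by $1-\nu/(N+1)$. Then the conclusions of Theorem 1 hold for every $r>1$.

*Proof:* The weights do not increase the norms of the coefficient errors, so (A.1) remains valid. The proofs of Lemma A2 and Theorem 1 therefore apply once parts (ii) and (iii) of Lemma B3 are verified with $J_n=J$.

The Fejér kernel is nonnegative. It is at least $cL$ on $|x|\le1/L$, and at most $C/(Lx^2)$ on $|x|\le\pi$. Since $f(y)\ge c|y|^{\beta-1}$ inside $J$, we get $Ef_n(y)\ge c(|y|+1/L)^{\beta-1}$ on $J$. This gives (ii).

The function $\mu$ is bounded on $3J/4$, so $|Eg_n|\le C\,Ef_n+O(1/L)$ on $J/2$. This gives the bound in (iii). Fejér means converge at continuity points and in $L_2$, and they obey the localization principle. The convergence in (iii) therefore follows as in Lemma B3. ■

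## VIII. Final Remarks and Conclusion

Pointwise consistency of the nonlinearity estimate does not justify using it to reconstruct the hidden signal. In the class studied here, the outcome is decided by the zeros of one function, $A_\beta$. With no zeros, the rate is parametric. Simple zeros give a slowly vanishing Cauchy error. A double zero can split into two poles so close together that their residues grow without bound.

The divergent examples are finely tuned, and they depend on $\sigma_V$. The loss of rate in Theorem 2 needs no tuning, since it occurs at every nonresonant $r>r_0$ and for every $\tau$ allowed by (2.3) and (2.4). The series enters the proofs only through completeness and Lemmas B1 and B2, which is why the threshold is the same for all three.

We have not treated resonant exponents for which the hypothesis of Theorem 3 fails, characteristics with several critical points, or truncation sequences violating (3.2).

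## Appendix A

*Lemma A1:* For every square integrable $H$,
$$\mathrm{var}\Big[\frac1n\sum_{j=1}^nH(\xi_j,V_j)\Big]\le\frac Cn\,EH^2(\xi_1,V_1),$$
with $C$ independent of $H$.

*Proof:* The maximal correlation between square integrable functions of two jointly Gaussian vectors equals the maximal correlation between their linear functions, Kolmogorov and Rozanov [11]. The vector $(\xi_j,V_j)$ is nondegenerate, and its cross-covariances decay geometrically with the lag. The maximal correlations are therefore summable. ■

Write $\bar f_n=Ef_n$, $\bar g_n=Eg_n$, and $\bar\mu_n=\bar g_n/\bar f_n$. Put $\Delta_f=f_n-\bar f_n$ and $\Delta_g=g_n-\bar g_n$. Either difference has the form $\Delta=e^T\varphi$. Applying Lemma A1 to each coordinate and using Lemma B1, we obtain
$$|e|=\|\Delta\|_2=O_P\big((L/n)^{1/2}\big),\qquad\sup_J|\Delta|=O_P(Ln^{-1/2})=o_P(1). \tag{A.1}$$

*Lemma A2:* We have $\int_{J_n}(\mu_n-\mu)^2dy\to0$ in probability, and
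$$\hat\Lambda_n=\chi_n\Lambda+\frac\lambda n\sum_{j=1}^nV_jI_J(Y_j)\varepsilon_j+\frac1n\sum_{j=1}^n(\mu_nI_{J\setminus J_n})(Y_j)\xi_j+o_P(n^{-1/2}),$$
where $\chi_n\to\chi$ in probability.

*Proof:* By Lemma B3(ii), $|\bar f_n|\ge c$ on $J_n$. By (A.1), with high probability on $J_n$,
$$\mu_n-\bar\mu_n=\frac{\Delta_g-\bar\mu_n\Delta_f}{\bar f_n}+\rho_n,\qquad|\rho_n|\le C\,\frac{(1+|\bar\mu_n|)(\Delta_f^2+\Delta_g^2)}{\bar f_n^{\,2}}. \tag{A.2}$$
In particular,
$$|\mu_n-\bar\mu_n|\le o_P(1)(1+|\bar\mu_n|)\quad\text{uniformly on }J_n. \tag{A.3}$$
Since $f\ge c$ inside $J$, the first assertion follows from Lemma B3(iii).

Each component of $\hat\Lambda_n$ differs from that of $n^{-1}\sum_{j=1}^n(\mu_nI_J)(Y_j)\xi_j$ by at most $2d$ terms. With high probability, none of these involves a $V_j$ in a window. By (A.3) and Lemma B3(iii), their total is $O_P(1/n)$.

In the part of the sum with $Y_j\in J_n$, substitute (2.2). The coefficient of $\Lambda$ is
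$$\chi_n=\frac\omega n\sum_{j=1}^n(\mu_nI_{J_n})(Y_j)V_j.$$
It tends to $\chi$ by (A.3), Lemma B3(iii), and Lemma A1. It remains to show that
$$\frac1n\sum_{j=1}^n(\mu_nI_{J_n}-\mu I_J)(Y_j)\varepsilon_j=o_P(n^{-1/2}).$$
With $\bar\mu_n$ in place of $\mu_n$, the summands are centered, and the claim follows from Lemmas A1 and B3(iii). We now bound the contributions of the two terms in (A.2).

The first term gives expressions
$$e^T\frac1n\sum_{j=1}^n\varphi(Y_j)\psi(Y_j)\varepsilon_j^T,$$
where $\psi$ is $I_{J_n}/\bar f_n$ or $I_{J_n}\bar\mu_n/\bar f_n$. The summands are centered and $E\psi^2(Y_1)=O(1)$. By Lemmas A1 and B1, the average has Frobenius norm $O_P((L/n)^{1/2})$. The contribution is $O_P(L/n)$.

The contribution of $\rho_n$ is bounded by quadratic forms $Ce^TQ_ne$, where
$$Q_n=\frac1n\sum_{j=1}^n\varphi(Y_j)\varphi(Y_j)^T\psi(Y_j)|\varepsilon_j|,\qquad\psi=I_{J_n}\frac{1+|\bar\mu_n|}{\bar f_n^{\,2}}.$$
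The same lemmas show that $Q_n-EQ_n$ has Frobenius norm $O_P(Ln^{-1/2})$, so it contributes $O_P(L^2n^{-3/2})$. Finally,
$$e^T(EQ_n)e=E|\varepsilon_1|\int_{J_n}\Delta^2(1+|\bar\mu_n|)\,f\,\bar f_n^{-2}\,dy.$$
Take $T$ from Lemma B3(ii). Where $|t|>T$, the ratio $f/\bar f_n^{\,2}$ is bounded. By the Cauchy–Schwarz inequality, this part of the integral is at most
$$C\sup_J|\Delta|\,\|\Delta\|_2=O_P(L^{3/2}/n).$$
The set $|t|\le T$ has $f$-measure $O(L^{-\beta})$, and its part is at most
$$C\sup_J\Delta^2\cdot L^{\beta-2}\log^4L=O_P(L^\beta n^{-1}\log^4L).$$
By (3.2), all these contributions are $o_P(n^{-1/2})$. ■

For the next lemma, partition $\mathbb R$ into cells of length $h=n^{-9/10}$ by a grid with a uniform random shift independent of the system. Let $\mathcal G_n$ be generated by the whole input, the shift, and the following information for each $j\le n$:

- the cell containing $V_j$, if that cell meets a window;
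- the value of $V_j$, otherwise.

The $V_j$ are independent given the input and the shift, and they remain so given $\mathcal G_n$. A variable known only through its cell has conditional density proportional to $f_Z(v-W_j)$ on that cell.

*Lemma A3:* Let $\Omega_1,\dots,\Omega_K$ be windows, not necessarily distinct, with centers $v_1,\dots,v_K$. Let $\hat v_1,\dots,\hat v_K$ be functions of the observations such that

(a) $\hat v_l-v_l=o_P(\ell)$;

(b) $|\hat v_l-\hat v_{l'}|/h\to\infty$ in probability for $l\ne l'$;

(c) $\hat v_l-\tilde v_l=o_P(1/n)$ for some $\mathcal G_n$-measurable $\tilde v_l$.

Then the vectors
$$\frac1n\sum_{j=1}^n\frac{\xi_jI_{\Omega_l}(V_j)}{V_j-\hat v_l},\qquad l=1,\dots,K,$$
converge jointly in law to independent $\mathcal C(1)$ vectors.

*Proof:* We work on the event $\max_{j\le n}(|\xi_j|+|W_j|)\le\log n$, which depends only on the input and has high probability. Put $b=n^{-19/20}$, so that $1/n\ll b\ll h\ll\ell$. Define
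$$\psi_1(x)=(1/x-x/b^2)\,I_{\{0<|x|<b\}}.$$
Let $\psi_2$ be the continuous odd function that equals $x/b^2$ on $[0,b]$, equals $1/x$ on $[b,\ell]$, is linear on $[\ell,\ell+b]$, and vanishes beyond. Then $\psi_1+\psi_2=1/x$ for $0<|x|\le\ell$.

*The edges of the window.* Fix $0<\delta<1/4$. By (a), with high probability the functions $I_{\Omega_l}(v)/(v-\hat v_l)$ and $(\psi_1+\psi_2)(v-\hat v_l)$ differ only where $\big||v-v_l|-\ell\big|\le\delta\ell$, and there by at most $2/\ell$. The resulting error is dominated by a variable of mean $O(\delta)$. Since $\delta$ is arbitrary, we may use $\psi_1+\psi_2$.

*The far part.* Since $\psi_2$ is odd and $f_Z$ is Lipschitz, the mean of $\psi_2(V_j-v)$ given the input is $O(\ell)$, uniformly in $j$ and $v$. These means contribute $O_P(\ell)$ to $n^{-1}\sum_j\xi_j\psi_2(V_j-v)$.

Given the input, the summands are independent. Their coordinates are bounded by $b^{-1}\log n$ and have variance $O(b^{-1}\log^2n)$. By Bernstein's inequality, a fixed deviation of the average from its conditional mean has probability at most $C\exp(-cnb/\log^2n)$. A union bound over a grid of mesh $n^{-3}$, together with $|\psi_2'|\le b^{-2}$, gives
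$$\sup_{|v|\le1}\Big|\frac1n\sum_{j=1}^n\xi_j\psi_2(V_j-v)\Big|\to0$$
in probability. Only the sums with $\psi_1$ remain.

*The cells of the poles.* The shift is independent of $\hat v_l$, so $\hat v_l$ lies within $3b$ of the grid with probability at most $6b/h\to0$. Let $X_l$ be the cell containing $\tilde v_l$. With high probability, the $X_l$ are distinct, each meets its window, and each contains the $b$-neighborhoods of both $\hat v_l$ and $\tilde v_l$.

Fix $\theta\in\mathbb R^d$. Apply Bernstein's inequality given the input and the shift. Uniformly over cells $X\subset[-1,1]$,
$$\frac1{nh}\sum_{j=1}^n|\theta^T\xi_j|\Big(I_X(V_j)-\int_Xf_Z(v-W_j)\,dv\Big)\to0$$
in probability. Since $\tilde v_l\to0$, Lemma A1 and (2.2) then give
$$\begin{aligned}\frac1{nh}\sum_{V_j\in X_l}|\theta^T\xi_j|&\to E\{|\theta^T\xi_1|f_Z(-W_1)\}\\&=f_V(0)E|\theta^T\varepsilon_1|=\frac{(\theta^T\Sigma\theta)^{1/2}}{\pi\sigma_V}.\end{aligned}\tag{A.4}$$
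In the same way, $\sum_{V_j\in X_l}(1+|\xi_j|)=O_P(nh)$. Given $\mathcal G_n$, each $V_j$ in $X_l$ has density $h^{-1}(1+O(h\log n))$ on that cell.

*Replacing $\hat v_l$ by $\tilde v_l$.* Fix $\delta>0$. The conditional probability that some $V_j$ lies within $\delta/n$ of $\tilde v_l$ is at most $\delta\,O_P(1)$. Outside this event, and when $|\hat v_l-\tilde v_l|<\delta/(2n)$, we use $|\psi_1'(x)|\le2/x^2$. The replacement changes the sum by at most
$$8n|\hat v_l-\tilde v_l|\cdot\frac1{n^2}\sum_{V_j\in X_l}\frac{|\xi_j|\,I_{\{|V_j-\tilde v_l|\ge\delta/n\}}}{(V_j-\tilde v_l)^2}.$$
The first factor is $o_P(1)$ by (c). The second has conditional mean $O_P(1/\delta)$. Since $\delta$ is arbitrary, the replacement is justified.

*The near part.* Substitute $x=|u|x'$ and use dominated convergence, with $|\psi_1(x)|\le1/|x|$. As $u/b\to0$,
$$\int_{-b}^b[1-\cos(u\psi_1(x))]\,dx\sim|u|\int_{\mathbb R}[1-\cos(1/x')]\,dx'=\pi|u|.$$
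Fix $\theta_1,\dots,\theta_K\in\mathbb R^d$. For $V_j\in X_l$, put $u_j=\theta_l^T\xi_j/n$. Then $u_j/b\to0$ uniformly in $j$. Since $\psi_1$ is odd,
$$E\{e^{iu_j\psi_1(V_j-\tilde v_l)}\mid\mathcal G_n\}=1-\frac{\pi|u_j|}h(1+o(1))+O(b\log n).$$
By conditional independence, the joint conditional characteristic function is the product of these factors. There are $O_P(nh)$ of them, and $nhb\log n\to0$. By (A.4), the product converges in probability to
$$\prod_{l=1}^K\exp\{-(\theta_l^T\Sigma\theta_l)^{1/2}/\sigma_V\}.$$
Taking expectations completes the proof. ■

## Appendix B

*Lemma B1:* For each series and each integer $p\ge0$,
$$\sup_J|\varphi^{(p)}|^2=O(L^{2p+1}),\qquad E\{(1+U_0^2)|\varphi(Y_1)|^2\}=O(L).$$

*Proof:* The trigonometric case is immediate. On compact subsets of $D$, the $p$th derivative of the $\nu$th orthonormal function is $O(\nu^p)$ for the Legendre series and $O(\nu^{p/2-1/4})$ for the Hermite series, Szegő [16, Chs. VII–VIII]. Summing squares proves the first bound.

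For the Hermite functions $h_\nu$, Mehler's formula gives
$$\sum_\nu x^\nu h_\nu^2(y)\le[\pi(1-x^2)]^{-1/2},\qquad0<x<1.$$
Taking $x=N/(N+1)$ shows that $|\varphi|^2=O(L)$ on $\mathbb R$.

For the Legendre series, $|\varphi(y)|^2\le CL(1-y^2)^{-1/2}$ on $D$, by [16, Theorem 7.3.3]. The density $f$ is bounded near $\pm1$, so Hölder's inequality with exponents $3$ and $3/2$ completes the proof. ■

Let $S_N\psi(y)=\int_D\varphi(x)^T\varphi(y)\psi(x)\,dx$. Thus $\bar f_n=S_Nf$ and $\bar g_n=S_Ng$. The next lemma collects the classical equiconvergence theorems in the form we need.

*Lemma B2:* Let $\psi$ be integrable on $D$ and square integrable on $D\setminus J$. For every sufficiently small $\delta>0$, uniformly in $y\in J$,
$$S_N\psi(y)=\int_{|x-z(y)|<\delta}\frac{\sin L(x-z(y))}{\pi(x-z(y))}\,\psi(z^{-1}(x))\,dx+o(1).$$

*Proof:* For the trigonometric series, this is Riemann's localization principle.

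For the Legendre series, $(1-y^2)^{-1/4}\psi(y)$ is integrable. Under this condition, [16, Theorem 9.1.2] states that $(\sin\theta)^{1/2}S_N\psi(\cos\theta)$ and the $N$th cosine sum of $(\sin\theta)^{1/2}\psi(\cos\theta)$ differ by $o(1)$, uniformly on compact subsets of $(0,\pi)$. We apply localization to that sum, with $\theta=\pi/2-z$.

For the Hermite series, apply [16, Theorem 9.1.6] to $e^{x^2/2}\psi(x)$. Its hypothesis becomes $\int_{|x|>\nu}|x|^{-5/3}|\psi|\,dx=o(1/\nu)$, which holds. It gives the asserted formula with the extra factor $e^{(x^2-y^2)/2}$ in the integrand.

In both cases, the integrand differs from the asserted one by a smooth factor equal to one at $x=z(y)$. The Riemann–Lebesgue lemma, which is uniform on compact subsets of $L_1$, removes this factor. ■

Let $w_l$ and $w_l^*$ be the Taylor coefficients at zero of $w(u)$ and $\lambda\tau^{-1}(u)w(u)$. In particular, $w_0^*=0$ and $w_1^*=\lambda w(0)/\tau'(0)$. Let $\Psi_l$ be $A_{(l+1)\beta}$ for even $l$ and $B_{(l+1)\beta}$ for odd $l$.

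*Lemma B3:*

(i) Uniformly on $J$,
$$\bar f_n(y)=\beta\sum_{0\le l<r-1}w_lL^{1-(l+1)\beta}\Psi_l(t)+O(1).$$
The same formula with $w_l^*$ holds for $\bar g_n$, uniformly on $J/2$.

(ii) There is a $T$ such that, for large $n$ and $y\in J_n$,
$$|\bar f_n(y)|\ge\begin{cases}c|y|^{\beta-1},&|t|>T,\\ cL^{1-\beta}/\log^2L,&|t|\le T.\end{cases}$$

(iii) For large $n$, $|\bar\mu_n|\le C$ on $J_n\cap(J/2)$. Moreover,
$$\int(\bar\mu_nI_{J_n}-\mu I_J)^2f\,dy\to0.$$

*Proof:* Away from the origin, $f$ is bounded and $g^2\le C\mu^2f$. Hence Lemma B2 applies to $f$ and $g$.

(i) By (2.5) and Taylor's formula, on a neighborhood of $J$ the function $f$ is the sum of
$$\beta\sum_{0\le l<r-1}w_l(\mathrm{sign}\,y)^l|y|^{(l+1)\beta-1}$$
and a function of bounded variation. Replacing $y$ by $z(y)$ in the powers changes only the second summand. That summand contributes $O(1)$ in Lemma B2, because the sine integral is bounded.

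For the powers, extending the integration to $\mathbb R$ costs $O(1)$. From $\sin(x-t)/(x-t)=\int_0^1\cos s(x-t)\,ds$ and the Fourier transforms of powers,
$$\int_{\mathbb R}\frac{\sin(x-t)}{\pi(x-t)}|x|^{\alpha-1}dx=A_\alpha(t).$$
Inserting $\mathrm{sign}\,x$ gives $B_\alpha(t)$. Rescaling by $L$ proves the formula. The argument for $g$ on a neighborhood of $J/2$ is the same.

(ii) Choose $T$ so that $A_\beta(t)\ge|t|^{\beta-1}/2$ for $|t|\ge T$. For these $t$, part (i) gives
$$\bar f_n(y)\ge c|y|^{\beta-1}-C(1+|y|^{2\beta-1}).$$
This proves the bound when $|y|\le\delta$, for a small fixed $\delta$.

On $J\cap\{|y|\ge\delta\}$, Lemma B2 gives $\bar f_n=f+o(1)$ uniformly in the first case of (2.4). In the second case, the same holds away from the endpoints of $J$. Near an endpoint $y_*$, with $f$ extended continuously to $J$, it gives uniformly
$$\bar f_n(y)=f(y)\Big[\frac12+\frac1\pi\int_0^{L|z(y)-z(y_*)|}\frac{\sin x}x\,dx\Big]+o(1).$$
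The integral is nonnegative, so $\bar f_n\ge c$ there.

For $|t|\le T$, part (i) gives
$$L^{\beta-1}\bar f_n=\beta w(0)A_\beta(t)+O(L^{-\beta}+L^{\beta-1}).$$
The zeros of $A_\beta$ have order at most two, so $|A_\beta(t)|\ge c/\log^2L$ outside the windows. This proves (ii).

(iii) By (i), $|\bar g_n(y)|\le C[1+(|y|+1/L)^{2\beta-1}]$ on $J/2$. Together with (ii), this bounds $\bar\mu_n$. The set $|y|<\delta$ therefore contributes $O(\delta^\beta)$ to the integral, for every small $\delta$.

Let $J'=J\cap\{|y|\ge\delta\}$, which is contained in $J_n$ for large $n$. The partial sums of $gI_{\{|y|<\delta/2\}}$ tend to zero uniformly on $J'$, by Lemma B2. Those of $gI_{\{|y|\ge\delta/2\}}$ converge in $L_2(D)$, by completeness. Thus $\bar g_n\to g$ in $L_2(J')$. On $J'$, we also have $\bar f_n\ge c$ and $\bar f_n\to f$ almost everywhere. Hence
$$\bar\mu_n-\mu=\frac{\bar g_n-g}{\bar f_n}+g\Big(\frac1{\bar f_n}-\frac1f\Big)\to0\quad\text{in }L_2(J').$$
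The density $f$ is bounded on $J'$. Letting $\delta\to0$ completes the proof. ■
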